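# Certified Rank Aggregation, Online and with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online rank aggregation of $n$ items when the feedback is a ranking with ties, such as a top-$k$ list or a rating. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time learner has regret $O(n^2\sqrt T)$ over $T$ trials. For every fixed $\varepsilon>0$, we give a polynomial time learner whose expected regret against each permutation is at most $O(n^2\sqrt T)$ plus $\varepsilon$ times the expected number of revealed comparisons on which the two disagree. In particular, its regret is $O(n^2\sqrt T)$ for random feedback whose optimal ranking has margin at least $2\varepsilon$. The learner rests on a deterministic offline algorithm that finds a ranking which is exactly optimal after each input comparison is reweighted by a factor $1\pm\varepsilon$. For feedback without ties, we also obtain regret $O(n^2/\varepsilon)$ on every sequence, provided that the learner may predict two permutations and pay $1/2-\varepsilon$ for each pair on which they differ. The degrees of the polynomials depend on $\varepsilon$.

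**Keywords:** online learning, rank aggregation, partial rankings, certified algorithms, stability

## 1. Introduction

*Rank aggregation* asks for one permutation of $n$ items that represents a given collection of rankings. Under the rule of Kemeny (1959), the permutation should contradict as few pairwise comparisons in the collection as possible. The problem comes from voting theory and is also used to merge search results (Dwork et al., 2001). In such applications the inputs usually contain ties. A top-$k$ list ties all unlisted items, and a rating ties all items with the same score.

The problem is NP-hard (Bartholdi et al., 1989). A polynomial time approximation scheme (PTAS) is known for permutations (Kenyon-Mathieu and Schudy, 2007) and for top-$k$ lists (Mathieu and Mauras, 2020). For arbitrary ties, Ailon (2010) gave a $3/2$-approximation, and Mathieu and Mauras asked for a PTAS.

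Yasutake et al. (2012) introduced the online problem. With ties allowed, each trial $t=1,\dots,T$ goes as follows.

1. The learner chooses a permutation $\hat\sigma_t$, possibly at random.
2. The adversary, without seeing the random choice, reveals a ranking with ties $\tau_t$.
3. The learner loses $d(\tau_t,\hat\sigma_t)$, the number of strict comparisons of $\tau_t$ that $\hat\sigma_t$ contradicts.

Write $L(\sigma)=\sum_t d(\tau_t,\sigma)$ and $\hat L=\mathbf E\sum_t d(\tau_t,\hat\sigma_t)$. For feedback without ties, Yasutake et al. proved $\hat L\le\frac32\min_\sigma L(\sigma)+O(n^2\sqrt T)$ for their algorithm PermRank. They noted that the factor $1+\varepsilon$ is attainable and showed that the factor $1$ is hard. They also observed that a factor above $1$ lets the regret grow linearly on noisy data, and they left partial rankings open.

An approximation factor charges the learner for all errors of the comparator, including those that the learner shares with it. We show that this charge can be removed. Let $K_\tau(\pi,\sigma)$ count the strict comparisons of $\tau$ on which $\pi$ and $\sigma$ disagree with each other. For every fixed $\varepsilon\in(0,1/2]$, our algorithm CertRank runs in polynomial time and satisfies

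$$\hat L\le L(\sigma)+\varepsilon\,\mathbf E\sum_{t=1}^T K_{\tau_t}(\hat\sigma_t,\sigma)+O(n^2\sqrt T)\tag{1}$$

for all sequences of rankings with ties and all permutations $\sigma$ (Theorem 5). This implies the factor $(1+\varepsilon)/(1-\varepsilon)$. It also gives the factor exactly $1$ for random feedback whose optimal ranking has margin $2\varepsilon$, as defined in Section 2, even if the majority relation is cyclic (Corollary 7).

The main step is the offline counterpart of (1) (Theorem 3 and Corollary 4). For fixed $\varepsilon$, we find in polynomial time a permutation that is *exactly* optimal once the comparisons it satisfies get weight $1+\varepsilon$ and the others get weight $1-\varepsilon$. Thus every instance with a constant margin can be solved exactly. The PTAS asked for by Mathieu and Mauras follows as well. An approximation ratio alone gives neither the reweighting nor the exact solution, and as far as we know both are new even without ties.

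For feedback without ties, a second version of CertRank satisfies

$$\hat L\le\min_\sigma L(\sigma)+\varepsilon\,\mathbf E\sum_{t=1}^T d(\hat\sigma_t,\hat\sigma'_t)+O(n^2/\varepsilon),\tag{2}$$

where $\hat\sigma'_t$ is an independent copy of $\hat\sigma_t$ (Theorem 6). So a learner that abstains where the two copies differ, at any fixed cost below $1/2$ per pair, has regret independent of $T$ in polynomial time (Corollary 8).

Before giving the algorithms, we show that the additive term in (2) is optimal for small $\varepsilon$ and large $T$. We also show that the time cannot be polynomial in $1/\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Table 1 compares the bounds.

**Table 1:** Bounds on $\hat L-L(\sigma)$ for fixed $\varepsilon$.

| feedback | bound | time per trial | source |
|---|---|---|---|
| permutations | $\frac12L(\sigma)+O(n^2\sqrt T)$ | poly$(n)$ | Yasutake et al. (2012) |
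| permutations | $\varepsilon L(\sigma)+O(n^2\sqrt T)$ | poly$(n,T)$ | Kakade et al. (2007) with the PTAS |
| arbitrary ties | $\varepsilon\,\mathbf E\sum_tK_{\tau_t}(\hat\sigma_t,\sigma)+O(n^2\sqrt T)$ | poly$(n,T)$ | Theorem 5 |
| permutations | $\varepsilon\,\mathbf E\sum_td(\hat\sigma_t,\hat\sigma_t')+O(n^2/\varepsilon)$ | poly$(n,T)$ | Theorem 6 |

Several other lines of work are related. Our margin is the stability of Bilu and Linial (2012), which Makarychev et al. (2014) exploited for cut problems. An algorithm whose output is optimal for a perturbed input is called *certified* (Makarychev and Makarychev, 2020).

The closest earlier algorithm is that of Kenyon-Mathieu and Schudy (2007). From it we take the combination of local moves with additive approximation on intervals, and the analysis by displacements. Our decomposition of a competing permutation is different. It does not depend on the cost of the current solution, and it works when some pairs are compared far less often than others.

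Our online conversion is in the spirit of Kakade et al. (2007) and of response-based approachability (Bernstein and Shimkin, 2015). It replaces projection by a penalty, as Cutkosky and Orabona (2018) do.

Finally, the statistical benefit of abstaining at a cost below $1/2$ is due to Bousquet and Zhivotovskiy (2021), who abstain where two hypotheses differ, and in the online setting to Neu and Zhivotovskiy (2020). Cheng and Hüllermeier (2011) treat partial orders as abstaining predictions. What we add is that the prediction can be a pair of permutations computed in polynomial time.

## 2. Preliminaries

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $N=\binom n2$. For $\sigma\in S_n$, the position of item $i$ is $\sigma(i)$. Its *comparison vector* $\phi(\sigma)\in\{0,1\}^N$ has entries $\phi(\sigma)_{ij}=I(\sigma(i)<\sigma(j))$ for $i<j$, where $I$ is the indicator function. A *ranking with ties* is any map $\tau:[n]\to[n]$, and

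$$d(\tau,\sigma)=|\{(i,j):\tau(i)<\tau(j),\ \sigma(i)>\sigma(j)\}|.$$

For two permutations this is the Kendall tau distance.

A *weight matrix* is a nonnegative $n\times n$ matrix $w$ with zero diagonal and $w_{ij}+w_{ji}\le1$. The entry $w_{ij}$ is the cost of placing $i$ before $j$. For $z\in[0,1]^N$ let

$$w(z)=\sum_{i<j}\big(w_{ij}z_{ij}+w_{ji}(1-z_{ij})\big),$$

and write $w(\sigma)=w(\phi(\sigma))$. Define

$$D(i,j)=w_{ij}+w_{ji},\qquad c(i,j)=w_{ji}-w_{ij},\qquad K_w(\pi,\sigma)=\sum_{i<j}D(i,j)\,|\phi(\pi)_{ij}-\phi(\sigma)_{ij}|.$$

Then $c$ is antisymmetric, $|c|\le D$, and

$$K_w(\pi,\sigma)\le w(\pi)+w(\sigma).\tag{3}$$

We call $w$ *regular* if for all $i,j,l$,

$$D(i,j)\le D(i,l)+D(l,j)\quad\text{and}\quad|c(i,j)-c(l,j)|\le2D(i,l).\tag{4}$$

The regular matrices form a polytope $W$ with $O(n^3)$ constraints. It contains the set $W_1$ of weight matrices with $D(i,j)=1$ for all $i\ne j$, that is, the weighted tournaments.

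It also contains every weight matrix that satisfies the triangle inequality $w_{ij}\le w_{il}+w_{lj}$, because then

$$c(i,j)-c(l,j)=(w_{ji}-w_{jl})+(w_{lj}-w_{ij})\le2w_{li}.$$

The matrix $w^\tau_{ij}=I(\tau(j)<\tau(i))$ satisfies the triangle inequality, so it is regular. We have $w^\tau(\sigma)=d(\tau,\sigma)$ and $K_{w^\tau}=K_\tau$.

A permutation $\sigma^*$ has *margin* $\gamma$ for $w$ if

$$w(\sigma)-w(\sigma^*)\ge\gamma K_w(\sigma,\sigma^*)\quad\text{for all }\sigma\in S_n.$$

In words, among the comparisons on which $\sigma^*$ and any rival differ, $\sigma^*$ is right on a fraction at least $(1+\gamma)/2$. For example, the rankings $abc$, $bca$, $cab$ with frequencies $0.4$, $0.35$, $0.25$ have a cyclic majority relation, and $abc$ has margin $0.05$.

The horizon $T$ is known to the learner. For the online algorithms we treat real arithmetic and the solution of explicit convex programs as exact, as Yasutake et al. (2012) do.

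## 3. Lower bound

We first bound the additive term from below, using the adversary of Yasutake et al. (2012) for a limited number of trials.

**Theorem 1** *Let $0<\varepsilon\le1/12$. For every learner there are a sequence of permutations $\tau_1,\dots,\tau_T$ and a permutation $\sigma$ such that*

$$\hat L\ge L(\sigma)+2\varepsilon\,\mathbf E\sum_td(\hat\sigma_t,\sigma)+\Omega\big(n^2\min\{\sqrt T,1/\varepsilon\}\big).$$

**Proof** Let $T_0=\min\{T,\lfloor1/(128\varepsilon^2)\rfloor\}\ge1$. In each of the first $T_0$ trials, play the identity or its reverse with equal probability. Let $\sigma$ be the more frequent of the two, and play $\sigma$ afterwards.

In the first $T_0$ trials the learner loses $NT_0/2$ in expectation. A sum of $T_0$ random signs has expected absolute value at least $\sqrt{T_0/2}$, so $\sigma$ loses at most $NT_0/2-N\sqrt{T_0/8}$ in expectation. The disagreement term of these trials is at most $2\varepsilon NT_0\le\frac12N\sqrt{T_0/8}$. In each later trial the regret is $d(\hat\sigma_t,\sigma)$, which covers the disagreement term. Hence some sequence has excess at least $\frac12N\sqrt{T_0/8}$. ∎

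Since $\mathbf E\,d(\hat\sigma_t,\hat\sigma_t')\le2\,\mathbf E\,d(\hat\sigma_t,\sigma)$, the additive term in (2) is optimal for $\varepsilon\le1/12$ and $T\ge1/\varepsilon^2$.

## 4. Hardness

The next theorem shows that we must fix $\varepsilon$ and must assume some structure in the feedback.

**Theorem 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) No learner running in time $\mathrm{poly}(n,T,1/\varepsilon)$ satisfies (1) or (2) for all $\varepsilon$, even for feedback without ties.*

*(b) If the feedback may be a single comparison, that is, a weight matrix with one entry $1$ and all others $0$, then no polynomial time learner satisfies (1) with $\varepsilon=1/10$.*

**Proof** (a) With $\varepsilon=1/\sqrt T$, either bound gives regret $O(n^2\sqrt T)$ in polynomial time. Theorem 2 of Yasutake et al. (2012) states that this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

(b) Take a digraph with $m$ arcs whose minimum feedback arc set has size $\mathrm{OPT}\ge1$, and present independent uniformly random arcs. By (1) and (3), the prediction of a random trial has at most $\frac{11}9\mathrm{OPT}+O(mn^2/\sqrt T)$ backward arcs in expectation. For polynomially large $T$, Markov's inequality and repetition give a $1.3$-approximation. This is NP-hard for vertex cover (Dinur and Safra, 2005), and the reduction of Karp (1972) to feedback arc set preserves the ratio. ∎

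## 5. Our algorithm

The algorithm has two parts. LocalRank solves the offline problem by local search. CertRank keeps one probability for each pair of items, as PermRank does, and calls LocalRank to turn these probabilities into a distribution over permutations.

### 5.1. The offline routine

Rename the items so that the current permutation is the identity. A *key vector* $k\in[n]^n$ proposes to sort the items by their keys. With $\operatorname{sgn}(0)=0$, let

$$C(k)=\frac12\sum_{i<j}c(i,j)\big(\operatorname{sgn}(k_i-k_j)-\operatorname{sgn}(i-j)\big).$$

This is the change in cost, averaged over breaking all ties in increasing order and breaking all ties in decreasing order. For a permutation, $C(\sigma)=w(\sigma)-w(\mathrm{id})$.

For an interval $B\subseteq[n]$, we say that $k$ is *supported on* $B$ if $k_i=i$ for all $i\notin B$. The items of $B$ may receive keys outside $B$. Put $D(B)=\sum_{i<j,\ i,j\in B}D(i,j)$.

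**Lemma 1** *Let $w$ be regular and $\beta\in(0,1)$. Given an interval $B$, we can minimize $C$ over the key vectors supported on $B$, up to an additive error $\beta D(B)$, deterministically by solving $n^{O(1/\beta^2)}$ linear programs of polynomial size.*

The proof uses standard exhaustive sampling and is given in Appendix A.

---

**Algorithm 1** LocalRank$(w,\varepsilon,\delta)$

1. Let $\pi$ be any permutation, and take $\beta$ from Lemma 2.
2. Rename the items so that $\pi$ is the identity. Apply Lemma 1 to every interval.
3. If one of the resulting vectors $k$ has $C(k)<-\delta$, replace $\pi$ by the cheaper of its two tie-breakings and go to step 2. Otherwise output $\pi$.

---

At termination,

$$C(k)\ge-\beta D(B)-\delta\quad\text{for every interval $B$ and every $k$ supported on $B$.}\tag{5}$$

The following lemma is the core of the paper. We prove it in Section 5.2.

**Lemma 2** *For every $\varepsilon\in(0,1)$ there is $\beta=\exp(-\exp(O(1/\varepsilon)))$ with the following property. If $w$ is regular and (5) holds, then*

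$$C(\sigma)\ge-\varepsilon K_w(\mathrm{id},\sigma)-4n\delta\quad\text{for all }\sigma\in S_n.$$

*For $w\in W_1$, a value $\beta=\Theta(\varepsilon^5)$ suffices.*

**Theorem 3** *Let $\varepsilon\in(0,1)$ and $\delta\ge0$, and let $w$ be regular. LocalRank outputs a permutation $\pi$ such that*

$$w(\pi)\le w(\sigma)+\varepsilon K_w(\pi,\sigma)+4n\delta\quad\text{for all }\sigma\in S_n.$$

*It runs in time $n^{f(\varepsilon)}\mathrm{poly}(1/\delta)$ if $0<\delta\le1$, and in time $n^{f(\varepsilon)}\mathrm{poly}(m)$ if $\delta=0$ and the entries of $w$ are multiples of $1/m$. Here $f(\varepsilon)=\exp(\exp(O(1/\varepsilon)))$ in general, and $f(\varepsilon)=O(\varepsilon^{-10})$ for $w\in W_1$.*

**Proof** The inequality is Lemma 2. The cost lies in $[0,N]$. Each iteration lowers it by more than $\delta$, and in the second case by at least $1/m$. ∎

**Corollary 4** *Fix $\varepsilon\in(0,1)$. Given $m$ rankings with ties, we can compute in deterministic polynomial time a permutation $\pi$ with the following properties.*

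*(a) It is exactly optimal when the input comparisons that it satisfies have weight $1+\varepsilon$ and those that it contradicts have weight $1-\varepsilon$.*

*(b) It is exactly optimal for the original input if some permutation has margin greater than $\varepsilon$.*

*(c) Its cost is always at most $(1+\varepsilon)/(1-\varepsilon)$ times the optimum.*

**Proof** Apply Theorem 3 with $\delta=0$ to the average $w$ of the matrices $w^\tau$. Given $\sigma$, let $A$ count the comparisons that only $\pi$ contradicts, and let $A'$ count those that only $\sigma$ contradicts. The theorem says $A-A'\le\varepsilon(A+A')$. This is $(1-\varepsilon)A\le(1+\varepsilon)A'$, which is (a).

If $\sigma^*$ has margin $\gamma>\varepsilon$, then $\gamma K_w(\pi,\sigma^*)\le w(\pi)-w(\sigma^*)\le\varepsilon K_w(\pi,\sigma^*)$. All three terms therefore vanish, which gives (b). Part (c) follows from (3). ∎

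### 5.2. Analysis of local optima

We write a competitor $\sigma$ as a family of moves of single items. We then cut $[n]$ into blocks and apply (5) to the moves that start in each block. The difficulty comes from an item that travels a long way through items almost tied with it, and pays nearly all of its cost on arrival. We hand the last part of such a trip to another item nearby.

A *move* is a pair $a=(a_0,a_1)$ of distinct elements of $[n]$. It gives item $a_0$ the key $a_1$. We call $a_0$ its *home*, $a_1$ its *target*, and the closed integer interval $J_a$ between them its *span*. Define

$$\chi_a(x)=\tfrac12\big(\operatorname{sgn}(a_1-x)-\operatorname{sgn}(a_0-x)\big),\qquad \kappa_{ab}=\chi_a(b_1)-\chi_a(b_0)=\chi_b(a_0)-\chi_b(a_1).$$

The function $\chi_a$ has constant sign and is nonzero exactly on $J_a$, and $\sum_x|\chi_a(x)|=|a_1-a_0|$. We have $|\kappa_{ab}|\le1$. If $\kappa_{ab}\ne0$, then each of the two moves has an endpoint in the span of the other.

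A *family* $\omega$ is a finite list of moves with weights $\omega_a\ge0$, with repetitions allowed. Put

$$\lambda_a=\sum_xc(a_0,x)\chi_a(x),\qquad Q(\omega)=\sum_a\omega_a\lambda_a+\frac12\sum_{a,b}\omega_a\omega_b\,c(a_0,b_0)\kappa_{ab}.$$

The *mass* of a move is $\mu_a=\sum_{x\in J_a}D(a_0,x)$, so that $|\lambda_a|\le\mu_a$. We write $\mu(\omega)=\sum_a\omega_a\mu_a$.

**Lemma 3** *Suppose that the moves with any given home have total weight at most $1$. Let each item independently make one of its moves $a$ with probability $\omega_a$, and keep its key otherwise. Then $\mathbf E\,C(k)=Q(\omega)$.*

**Proof** Consider a pair $i,j$. If $i$ makes move $a$ and $j$ stays, the pair contributes $c(i,j)\chi_a(j)$ to $C(k)$. If $j$ also makes a move $b$, then expanding the signs shows that it contributes $c(i,j)\chi_a(j)+c(j,i)\chi_b(i)+c(i,j)\kappa_{ab}$. Take expectations. Two moves with the same home contribute nothing to the double sum in $Q$, since $c(i,i)=0$. ∎

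Let $\omega^\sigma$ consist of the moves $(i,\sigma(i))$ with $\sigma(i)\ne i$, each of weight $1$. Then $Q(\omega^\sigma)=C(\sigma)$. Since the homes and the targets form the same set,

$$\sum_{a\in\omega^\sigma}\chi_a(x)=0\quad\text{for all }x.\tag{6}$$

The next lemma is a weighted form of an inequality of Diaconis and Graham (1977). Kumar and Vassilvitskii (2010) prove related bounds for a different weighted footrule.

**Lemma 4** $\mu(\omega^\sigma)\le6K_w(\mathrm{id},\sigma)$.

**Proof** Write $K=K_w(\mathrm{id},\sigma)$. By reflection, it suffices to bound the mass of the rightward moves, $\sum_{i<j\le\sigma(i)}D(i,j)$, by $3K$. The inversions of $\sigma$ contribute at most $K$. The remaining pairs form the set

$$P=\{(i,j):i<j\le\sigma(i)<\sigma(j)\}.$$

For $(i,j)\in P$, let $Y=\{l>j:\sigma(l)<\sigma(i)\}$ and $U=\{l\le j:\sigma(l)\ge\sigma(i)\}$. Counting the items placed before $i$ gives $|Y|=\sigma(i)-j+|U|-1$.

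There are at most $|Y|$ pairs $(i,j')\in P$, since either $j'\in U\setminus\{i\}$ or $j<j'\le\sigma(i)$. There are also at most $|Y|$ pairs $(i',j)\in P$, since either $i'\in U\setminus\{j\}$ or $j\le\sigma(i')<\sigma(i)$.

Every $l\in Y$ is inverted with both $i$ and $j$, and

$$D(i,j)\le\frac1{|Y|}\sum_{l\in Y}\big(D(i,l)+D(j,l)\big).$$

Sum over $P$. By the two counts, an inversion receives total coefficient at most $1$ in the role of $(i,l)$ and at most $1$ in the role of $(j,l)$. So $P$ contributes at most $2K$. ∎

**Lemma 5** *Suppose that the moves of $\omega$ with any given target have total weight at most $h$.*

*(a) The sum of $\omega_a\omega_bD(a_0,b_0)$ over ordered pairs with $a_1,b_1\in J_a\cap J_b$ is at most $4h\mu(\omega)$.*

*(b) If the moves with any given home also have total weight at most $h$, then the same sum over ordered pairs with $\kappa_{ab}\ne0$ is at most $6h\mu(\omega)$.*

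**Proof** (a) The point $x=\lfloor(a_1+b_1)/2\rfloor$ lies in both spans, and $D(a_0,b_0)\le D(a_0,x)+D(b_0,x)$. Given $a$ and $x$, there are at most two values of $b_1$. So each of the two terms sums to at most $2h\mu(\omega)$.

(b) The pairs with $b_0\in J_a$ contribute at most $h\mu(\omega)$, and so do the pairs with $a_0\in J_b$. All other pairs with $\kappa_{ab}\ne0$ are covered by (a). ∎

**Proof of Lemma 2** The improvement for $W_1$ is proved in Appendix B. For the general case, set

$$\rho=\varepsilon/1600,\qquad H=4\exp(4/\rho),\qquad\Lambda=H/\rho,\qquad\beta=\tfrac14\rho\exp(-5\Lambda).$$

Partition $[n]$ at every $x$ with $\sigma([x])=[x]$. Both $C(\sigma)$ and $K_w(\mathrm{id},\sigma)$ are additive over the parts. So we may assume that $\sigma$ is the identity outside one part $V$ with $|V|\ge2$, provided that we prove the bound with $4|V|\delta$ in place of $4n\delta$. Any two consecutive points of $V$ then lie together in at least two spans, one of a rightward move and one of a leftward move.

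Let $F=\mu(\omega^\sigma)$. For $x\in V$, let $\Delta(x)\ge2$ be the number of moves of $\omega^\sigma$ whose span contains $x$. Define the *length* of an interval $J\subseteq V$ by

$$\ell(J)=\sum_{x\in J}\frac1{\Delta(x)}.$$

The length of a move is the length of its span.

*Step 1: splitting the long moves.* Call $a\in\omega^\sigma$ *long* if $\ell(J_a)\ge3H$. For a long move, let $q_s$ be the point $s$ steps from $a_1$ toward $a_0$. Let $S$ be the least integer with $\sum_{s=1}^S1/\Delta(q_s)\ge H$. The interval between $q_S$ and $a_1$ has length at most $H+1$. Hence, for $s\le S$, the interval between $a_0$ and $q_s$ has length at least $2H-1>H+1$. Put

$$M_s=\min_{s\le s'\le S}\Delta(q_{s'}),\qquad Z_a=\sum_{s=1}^S\frac1{s+M_s},\qquad\nu_a(q_s)=\frac1{Z_a(s+M_s)}.$$

Thus $\nu_a$ is a probability distribution on $q_1,\dots,q_S$.

We claim that $Z_a\ge\ln(\sqrt H/2)=2/\rho$. If $\Delta(q_s)\ge s/\sqrt H$ for all $s\le S$, then $s+M_s\le(\sqrt H+1)\Delta(q_s)$, and so $Z_a\ge\sqrt H/2$. Otherwise some $s_0\le S$ has $\Delta_0:=\Delta(q_{s_0})<s_0/\sqrt H$. In that case

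$$Z_a\ge\sum_{s=1}^{s_0}\frac1{s+\Delta_0}\ge\ln\Big(1+\frac{s_0}{\Delta_0+1}\Big)\ge\ln(\sqrt H/2).$$

The claim has two consequences. First,

$$\sum_{s=1}^S\nu_a(q_s)\,s\,D(a_0,q_s)\le\rho\mu_a/2.\tag{7}$$

Second,

$$\sum_{a\text{ long}}\nu_a(q)\le\rho\quad\text{for every }q.\tag{8}$$

To prove (8), suppose that exactly $r$ long rightward moves have $\nu_a(q)>0$. Fix one of them, for which $q=q_s$. Each of the $r$ spans contains an interval with right end $q$ and length greater than $H+1$, and so it contains $[q_S,q]$. Therefore $M_s\ge r$ and $\nu_a(q)\le\rho/(2r)$. The rightward moves thus contribute at most $\rho/2$, and by symmetry so do the leftward moves.

Form a family $\omega$ from $\omega^\sigma$ as follows. Replace each long move $a$ by the *trunks* $(a_0,q_s)$ and the *tails* $(q_s,a_1)$, each with weight $\nu_a(q_s)$. Keep the other moves. Then:

- **(P1)** For every $x\in V$, we have $\sum_a\omega_a\chi_a(x)=0$, and the moves whose span contains $x$ have total weight at most $2\Delta(x)$.
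- **(P2)** The moves with a given home, or with a given target, have total weight at most $1+\rho$. The trunks with a given target have total weight at most $\rho$.
- **(P3)** Trunks have length greater than $H$. All other moves have length less than $3H$.
- **(P4)** $\mu(\omega)\le2F$ and $|Q(\omega)-C(\sigma)|\le5\rho F$.

The functions $\chi$ of a trunk and its tail add up to that of the original move, so (P1) follows from (6) and the construction. Property (P2) follows from (8), and (P3) follows from the length bounds above.

For (P4), the triangle inequality shows that the masses of $(a_0,q_s)$ and $(q_s,a_1)$ sum to at most $\mu_a+sD(a_0,q_s)$. So (7) gives $\mu(\omega)\le2F$.

Next, for $a\in\omega$, let $\bar a$ be the home of the original move from which $a$ came. Thus $\bar a=a_0$ unless $a$ is a tail. In the definition of $Q(\omega)$, replace $c(a_0,x)$ by $c(\bar a,x)$ and $c(a_0,b_0)$ by $c(\bar a,\bar b)$. The result is exactly $Q(\omega^\sigma)$, because $\chi_a$ and $\kappa_{ab}$ are additive under splitting a move. By (4),

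$$|Q(\omega)-C(\sigma)|\le\sum_{a\text{ tail}}2\omega_aD(a_0,\bar a)\Big(\sum_x|\chi_a(x)|+\sum_b\omega_b|\kappa_{ab}|\Big).$$

Since $|\kappa_{ab}|\le|\chi_a(b_0)|+|\chi_a(b_1)|$, property (P2) bounds the last factor by $5|a_1-a_0|$. Now (7) gives (P4).

*Step 2: cutting into blocks.* Choose $\theta$ uniformly from $[0,\Lambda)$, and put $x\in V$ into the block with index

$$\big\lfloor(\ell([\min V,x])+\theta)/\Lambda\big\rfloor.$$

Each block is an interval of length at most $\Lambda+1$. A fixed interval $J$ meets more than one block with probability at most $\ell(J)/\Lambda$.

Let $\omega^B$ consist of the moves of $\omega$ with home in block $B$. Then

$$Q(\omega)=\sum_BQ(\omega^B)+X,\qquad X=\frac12\sum_{a,b}\omega_a\omega_bX_{ab},$$

where $X_{ab}=c(a_0,b_0)\kappa_{ab}$ if $a_0$ and $b_0$ lie in different blocks, and $X_{ab}=0$ otherwise. We show that $X$ is small by comparing it with a sum that nearly cancels.

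Let $\mathcal E$ be the set of trunks whose home and target lie in different blocks, and put

$$Y=-\sum_{a\in\mathcal E}\omega_a\sum_b\omega_b\,c(a_0,b_0)\chi_b(a_1).$$

By (P1), the inner sum does not change when $c(a_0,b_0)$ is replaced by $c(a_0,b_0)-c(a_0,a_1)$. By (4), this difference has absolute value at most $2D(b_0,a_1)$. So (P2) gives

$$|Y|\le2\rho\sum_x\ \sum_{b:\,x\in J_b}\omega_bD(b_0,x)=2\rho\mu(\omega).$$

In symmetric form, $Y=\frac12\sum_{a,b}\omega_a\omega_bY_{ab}$ with

$$Y_{ab}=c(a_0,b_0)\big(I(b\in\mathcal E)\chi_a(b_1)-I(a\in\mathcal E)\chi_b(a_1)\big).$$

We always have $|X_{ab}-Y_{ab}|\le3D(a_0,b_0)$. Both terms vanish if $J_{ab}:=J_a\cap J_b$ is empty. We divide the other pairs into three classes, which do not depend on $\theta$. Say that $a$ or $b$ *arrives* if it is a trunk whose target lies in $J_{ab}$.

(i) *Pairs with $\ell(J_{ab})\ge H$.* By the triangle inequality and (P1),

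$$\sum_{a,b}\omega_a\omega_bD(a_0,b_0)\ell(J_{ab})\le\sum_{x\in V}\frac1{\Delta(x)}\sum_{a,b:\,x\in J_{ab}}\omega_a\omega_b\big(D(a_0,x)+D(b_0,x)\big)\le4\mu(\omega).$$

So the sum of $\omega_a\omega_bD(a_0,b_0)$ over this class is at most $4\mu(\omega)/H\le4\rho\mu(\omega)$.

(ii) *Other pairs in which both moves arrive.* Apply Lemma 5(a) to the family of trunks. By (P2), the same sum over this class is at most $4\rho\mu(\omega)$.

(iii) *Pairs with $\ell(J_{ab})<H$ in which at most one move arrives.* If neither move arrives, then $Y_{ab}=0$. Suppose that $a$ arrives; the case of $b$ is symmetric. By (P3) the span $J_a$ is not contained in $J_{ab}$, so $a_0\notin J_b$. Hence

$$\kappa_{ab}=-\chi_b(a_1)\ne0\quad\text{and}\quad Y_{ab}=I(a\in\mathcal E)\,c(a_0,b_0)\kappa_{ab}.$$

In particular, pairs of this class with $\kappa_{ab}=0$ have $X_{ab}=Y_{ab}=0$.

Now let $\kappa_{ab}\ne0$, so that each move has an endpoint in $J_{ab}$. Define the *anchor* of a move to be its target if it arrives, and its home otherwise. The anchor of a trunk lies in $J_{ab}$. So both anchors lie in the union of $J_{ab}$ with the spans of those of $a,b$ that are not trunks. By (P3), this union is an interval of length less than $6H$.

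Suppose that this interval lies within one block. If neither move arrives, the homes are in the same block, and $X_{ab}=0=Y_{ab}$. If $a$ arrives, then $b_0$ is in the block of $a_1$. The homes are then in different blocks exactly when $a\in\mathcal E$, and again $X_{ab}=Y_{ab}$.

Thus $X_{ab}\ne Y_{ab}$ has probability at most $6H/\Lambda=6\rho$. By Lemma 5(b), the sum of $\omega_a\omega_bD(a_0,b_0)$ over pairs with $\kappa_{ab}\ne0$ is at most $12\mu(\omega)$.

Together the three classes give

$$\mathbf E|X-Y|\le\tfrac32(4+4+72)\rho\mu(\omega)=120\rho\mu(\omega).$$

We can therefore fix $\theta$ such that

$$|X|\le122\rho\mu(\omega)\le244\rho F.\tag{9}$$

*Step 3: the total weight of the blocks.* We show that

$$\sum_BD(B)\le\exp(5\Lambda)F.\tag{10}$$

Let $g(x)=\sum_{a\in\omega^\sigma:\,x\in J_a}D(a_0,x)$, so that $\sum_xg(x)=F$. Fix a block $B$, and let $\Delta_B$ be the minimum of $\Delta$ on $B$.

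Each point is an endpoint of at most two moves of $\omega^\sigma$. So for adjacent points $x,x'$,

$$\Delta(x')\le\Delta(x)+2\le\Delta(x)\exp(2/\Delta(x)).$$

It follows that $\Delta\le\Delta_B\exp(2\Lambda+2)$ on $B$. Therefore

$$|B|/\Delta_B\le A:=(\Lambda+1)\exp(2\Lambda+2).$$

Let $r=\max\{1,\lfloor\Delta_B/4\rfloor\}\ge\Delta_B/8$. Two points $x,x'\in B$ with $|x-x'|\le r$ lie in at least $\Delta_B/2$ common spans of $\omega^\sigma$. Indeed, there are at least $\Delta_B-2r$ such spans if $\Delta_B\ge4$, and at least two otherwise. Averaging the triangle inequality over the homes of these moves gives

$$D(x,x')\le2\big(g(x)+g(x')\big)/\Delta_B.$$

For $i<j$ in $B$, apply this along the path $i,i+r,i+2r,\dots,j$, whose last step may be shorter. We get

$$D(i,j)\le\frac4{\Delta_B}\Big(g(j)+\sum_{x\in B,\ x\equiv i\ (\mathrm{mod}\ r)}g(x)\Big).$$

Summing over $i$ and $j$ yields

$$D(B)\le\frac{4|B|}{\Delta_B}\big(1+\lceil|B|/r\rceil\big)\sum_{x\in B}g(x)\le40A^2\sum_{x\in B}g(x).$$

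Since $40A^2\le\exp(5\Lambda)$, this proves (10).

*Step 4: using local optimality.* By (P2), Lemma 3 applies to the family $\omega^B/(1+\rho)$. The resulting key vectors are supported on $B$, so (5) gives $Q(\omega^B/(1+\rho))\ge-\beta D(B)-\delta$. Hence

$$Q(\omega^B)=(1+\rho)^2\,Q\Big(\frac{\omega^B}{1+\rho}\Big)-\rho\sum_{a\in\omega^B}\omega_a\lambda_a\ge-4\beta D(B)-4\delta-\rho\mu(\omega^B).$$

Sum over the at most $|V|$ blocks, and use (P4), (9) and (10):

$$C(\sigma)\ge-(5+244+1+2)\rho F-4|V|\delta.$$

By Lemma 4, $252\rho F\le1512\rho K_w(\mathrm{id},\sigma)\le\varepsilon K_w(\mathrm{id},\sigma)$. ∎

### 5.3. The online learner

For an accuracy parameter $\alpha\in(0,1/2]$, define

$$R(w,\pi,z)=w(\pi)-w(z)-\alpha\sum_{i<j}(w_{ij}+w_{ji})\,|\phi(\pi)_{ij}-z_{ij}|.$$

This function is linear in $w$. It is affine in $z\in[0,1]^N$ because $\phi(\pi)$ is a $0/1$ vector. Its partial derivatives in $w$ and in $z$ have absolute value at most $2$.

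CertRank has two versions. In the table, $\mathbf E_s$ denotes the average over $s=1,\dots,T^2$, and $\pi_s$, $\Gamma_t$ and $w_t$ are defined in Algorithm 2.

| version | $\mathcal W$ | $\alpha$ | $\eta$ | $G_t(z)$ |
|---|---|---|---|---|
| 1 (ties) | $W$ | $\varepsilon$ | $1/(4\sqrt T)$ | $\Gamma_t(z)-\mathbf E_sR(w_t,\pi_s,z)$ |
| 2 (no ties) | $W_1$ | $\varepsilon/4$ | $\varepsilon/16$ | $w_t(z)+2\Gamma_t(z)$ |

---

**Algorithm 2** CertRank

1. Let $p_1=(\frac12,\dots,\frac12)\in[0,1]^N$.
2. For $t=1,\dots,T$:

   (a) Take any $v_1\in\mathcal W$. For $s=1,\dots,T^2$, let $\pi_s=\text{LocalRank}(v_s,\alpha,1/T)$, and let $v_{s+1}$ be the Euclidean projection of $v_s+\frac1{2T}\nabla_wR(\cdot,\pi_s,p_t)$ onto $\mathcal W$. Put $\Gamma_t(z)=\mathbf E_sR(v_s,\pi_s,z)$.

   (b) Predict $\hat\sigma_t=\pi_s$ for a uniformly random $s$.

   (c) Receive $\tau_t$, and let $w_t=w^{\tau_t}$.

   (d) Let $g_t$ be the gradient of the affine function $G_t$, and set
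   $$p_{t+1,ij}=\frac{p_{t,ij}\exp(-\eta g_{t,ij})}{1-p_{t,ij}+p_{t,ij}\exp(-\eta g_{t,ij})}.$$

---

A trial takes time $n^{f(\alpha)}\mathrm{poly}(n,T)$. The distribution of $\hat\sigma_t$ depends only on $\tau_1,\dots,\tau_{t-1}$. Put $\xi=2n^2/T$ and $\mathrm{Var}(z)=\sum_{i<j}z_{ij}(1-z_{ij})$.

**Lemma 6** *In each trial,*

*(a) $\Gamma_t(\phi(\sigma))\le\xi$ for all $\sigma\in S_n$, and*

*(b) $\mathbf E_sR(w,\pi_s,p_t)\le\Gamma_t(p_t)+\xi$ for all $w\in\mathcal W$.*

**Proof** Part (a) is Theorem 3, since $4n/T\le\xi$.

For (b) we use the regret bound of projected gradient ascent (Zinkevich, 2003). For $S$ linear functions with gradients of norm at most $G$, on a convex set of diameter at most $d_0$, the step size $d_0/(G\sqrt S)$ gives average regret at most $d_0G/\sqrt S$. Step (a) is this method with $d_0=n$, $G=2n$ and $S=T^2$. ∎

**Lemma 7** *For every $q\in\{0,1\}^N$,*

$$\sum_t\big(G_t(p_t)-G_t(q)\big)\le\frac{N\ln2}\eta+16\eta\sum_t\mathrm{Var}(p_t).$$

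**Proof** This is the usual second order bound for exponential weights. In both versions $|g_{t,ij}|\le4$ and $\eta\le1/4$. Consider one coordinate and one trial, with values $p$, $q$ and $u=\eta g\in[-1,1]$. The update lowers the binary relative entropy between $q$ and $p$ by

$$-uq-\ln\big(1-p+p\exp(-u)\big)\ge u(p-q)-u^2p(1-p).$$

Here we applied $\exp(x)\le1+x+x^2$, valid for $|x|\le1$, to $-u$ times a centered Bernoulli variable. The relative entropy starts at $\ln2$ and stays nonnegative. Sum over trials and coordinates, and divide by $\eta$. ∎

**Theorem 5** *Let $\varepsilon\in(0,1/2]$. For every sequence of rankings with ties and every $\sigma\in S_n$, version 1 of CertRank satisfies*

$$\hat L\le L(\sigma)+\varepsilon\,\mathbf E\sum_tK_{\tau_t}(\hat\sigma_t,\sigma)+6n^2\sqrt T.$$

*In particular, $\hat L\le\frac{1+\varepsilon}{1-\varepsilon}\min_\sigma L(\sigma)+12n^2\sqrt T$.*

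**Proof** Let $q=\phi(\sigma)$. Since $w_t\in W$, Lemma 6(b) gives $G_t(p_t)\ge-\xi$. With Lemma 6(a),

$$\mathbf E_sR(w_t,\pi_s,q)=\Gamma_t(q)-G_t(q)\le2\xi+G_t(p_t)-G_t(q).$$

The left side is the expectation of $d(\tau_t,\hat\sigma_t)-d(\tau_t,\sigma)-\varepsilon K_{\tau_t}(\hat\sigma_t,\sigma)$. Sum over $t$, and use Lemma 7 with $\mathrm{Var}(p_t)\le N/4$. The total is at most

$$4n^2+(4\ln2+1)N\sqrt T\le6n^2\sqrt T.$$

The second statement follows from (3). ∎

**Theorem 6** *Let $\varepsilon\in(0,1/2]$. For every sequence of permutations, version 2 of CertRank satisfies*

$$\hat L\le\min_\sigma L(\sigma)+\varepsilon\,\mathbf E\sum_td(\hat\sigma_t,\hat\sigma_t')+10n^2/\varepsilon,$$

*where $\hat\sigma_t'$ is a second independent draw in step (b).*

**Proof** Let $y_t=\mathbf E_s\phi(\pi_s)$ and $u_t=\|y_t-p_t\|_1$. Then

$$\mathbf E\,d(\hat\sigma_t,\hat\sigma_t')=\mathbf E_s\|\phi(\pi_s)-y_t\|_1=2\mathrm{Var}(y_t).$$

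In $W_1$ the differences $w_{ij}-w_{ji}$ range freely over $[-1,1]$. So some $w\in W_1$ has $w(y_t)-w(p_t)=u_t$. For this $w$, Lemma 6(b) and the triangle inequality give

$$\Gamma_t(p_t)\ge(1-\alpha)u_t-2\alpha\mathrm{Var}(y_t)-\xi.$$

Also $w_t(p_t)\ge w_t(y_t)-u_t$. Since $\alpha=\varepsilon/4$, we obtain

$$G_t(p_t)\ge w_t(y_t)+(1-\varepsilon/2)u_t-\varepsilon\mathrm{Var}(y_t)-2\xi.$$

On the other hand, $G_t(\phi(\sigma))\le w_t(\sigma)+2\xi$ by Lemma 6(a). Insert both bounds into Lemma 7, and use $16\eta=\varepsilon$ and $\mathrm{Var}(p_t)\le\mathrm{Var}(y_t)+u_t$. The terms in $u_t$ can be dropped because $\varepsilon\le1-\varepsilon/2$. What remains is

$$\sum_tw_t(y_t)\le L(\sigma)+2\varepsilon\sum_t\mathrm{Var}(y_t)+\frac{16N\ln2}\varepsilon+8n^2.$$

The left side is $\hat L$, and the last two terms sum to at most $10n^2/\varepsilon$. ∎

## 6. Attaining the factor 1

We give two settings in which the term multiplied by $\varepsilon$ disappears. The first keeps the protocol and assumes a margin.

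**Corollary 7** *Suppose that the rankings with ties are random, and let $\bar w_t$ be the expectation of $w^{\tau_t}$ given the earlier trials. If one permutation $\sigma^*$ always has margin $2\varepsilon$ for every $\bar w_t$, then version 1 of CertRank satisfies*

$$\hat L\le\mathbf E\min_\sigma L(\sigma)+13n^2\sqrt T.$$

**Proof** Let $r=\hat L-\mathbf E\,L(\sigma^*)$ and $K=\mathbf E\sum_tK_{\tau_t}(\hat\sigma_t,\sigma^*)$. Given the earlier trials, $\hat\sigma_t$ and $\tau_t$ are independent, so the margin gives $r\ge2\varepsilon K$. Theorem 5 gives $r\le\varepsilon K+6n^2\sqrt T$. Hence $r\le12n^2\sqrt T$.

Since $\sigma^*$ minimizes every $\bar w_t$,

$$L(\sigma^*)-\min_\sigma L(\sigma)\le\sum_{i\ne j}\Big|\sum_t(w_{t,ij}-\bar w_{t,ij})\Big|.$$

Each inner sum is a martingale with increments in $[-1,1]$. So the right side has expectation at most $n^2\sqrt T$. ∎

The second setting allows an arbitrary sequence of permutations and lets the learner abstain. The learner outputs two permutations $\pi,\pi'$ and commits to the partial order on which they agree. A committed pair costs $1$ if it is wrong and $0$ otherwise. Every other pair costs $1/2-\varepsilon$.

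**Corollary 8** *For every fixed $\varepsilon\in(0,1/2]$, there is a polynomial time learner in this model whose expected loss on every sequence of permutations is at most $\min_\sigma L(\sigma)+10n^2/\varepsilon$.*

**Proof** The loss of a trial is $\frac12d(\tau_t,\pi)+\frac12d(\tau_t,\pi')-\varepsilon d(\pi,\pi')$. Output $\hat\sigma_t$ and $\hat\sigma_t'$, and apply Theorem 6. ∎

Any learner in this model yields an ordinary learner by choosing one of its two permutations at random. So by Theorem 1 the order $n^2/\varepsilon$ is optimal for $\varepsilon\le1/12$ and $T\ge1/\varepsilon^2$. By the same reduction, both the $\Omega(n^2\sqrt T)$ lower bound and the hardness result of Yasutake et al. (2012) hold at abstention cost exactly $1/2$. Neither holds at any fixed smaller cost.

## 7. Conclusions and Future Work

For rankings with arbitrary ties, a polynomial time algorithm can keep its excess over any competitor below an arbitrarily small fixed fraction of their disagreement. This holds offline, and it holds online up to an additive $O(n^2\sqrt T)$. In particular, rank aggregation is hard only when the margin of the optimal ranking tends to zero.

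Three questions remain.

(i) Our exponents are very large, and the algorithms are of theoretical interest only. Can the time be reduced to $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(n)$ per trial?

(ii) Does (2) hold for feedback with ties, with $K_{\tau_t}$ in place of $d$? Our proof uses all sign patterns in $W_1$. We also do not know whether the additive term in (1) is optimal for fixed $\varepsilon$.

(iii) Which other kinds of partial feedback admit (1)? Theorem 2 excludes single comparisons.

## Appendix A. Proof of Lemma 1

We use the exhaustive sampling of Arora et al. (1999), with the weighting of Fernandez de la Vega and Kenyon (2001).

For $k$ supported on $B$, there are a constant $C_0$ and explicit functions $u_i$ such that

$$C(k)=C_0+\sum_{i\in B}u_i(k_i)+\frac14\sum_{i,j\in B}c(i,j)\operatorname{sgn}(k_i-k_j).$$

If $D(B)=0$, the last sum vanishes and we minimize each $u_i$ separately. Otherwise define a probability distribution on $B$ by $P_i=\sum_{j\in B}D(i,j)/(2D(B))$.

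The triangle inequality through $i$ gives $P_i\ge1/(2|B|)$. Averaging the triangle inequality over all intermediate points of $B$ then gives

$$D(i,j)\le\frac{2D(B)(P_i+P_j)}{|B|}\le8D(B)P_iP_j.\tag{11}$$

Let $y=(y_i)_{i\in B}$ be a list of distributions on $[n]$, and put

$$\Phi_i(x;y)=\sum_{j\in B}\sum_{x'}c(i,j)\,y_j(x')\operatorname{sgn}(x-x').$$

If the keys are drawn independently from $y$, the expectation of $C$ is

$$M(y)=C_0+\sum_{i,x}y_i(x)\big(u_i(x)+\tfrac14\Phi_i(x;y)\big).$$

For any table $\psi=(\psi_i(x))$, let $\mathrm{err}(y)=\sum_i\max_x|\Phi_i(x;y)-\psi_i(x)|$ and

$$U_\psi(y)=C_0+\sum_{i,x}y_i(x)\big(u_i(x)+\tfrac14\psi_i(x)\big)+\tfrac14\mathrm{err}(y).$$

Then $M\le U_\psi\le M+\frac12\mathrm{err}$. Minimizing $U_\psi$ is a linear program. From its solution, the method of conditional expectations gives a key vector with $C(k)\le\min U_\psi$.

Let $r=\lceil(48/\beta)^2\rceil$. We do this for all of the at most $n^{2r}$ tables

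$$\psi_i(x)=\frac1r\sum_{l=1}^r\frac{c(i,j_l)}{P_{j_l}}\operatorname{sgn}(x-x_l),\qquad j_l\in B,\ x_l\in[n],$$

and keep the best key vector. Let $k^*$ be optimal, regarded as a list of point masses. It remains to show that some table has $\mathrm{err}(k^*)\le2\beta D(B)$.

Draw $j_1,\dots,j_r$ independently from $P$, and set $x_l=k^*_{j_l}$. Then $\psi_i(x)$ has mean $\Phi_i(x;k^*)$. By (11), its coefficients $c(i,j_l)/P_{j_l}$ have absolute value at most $b_i=8D(B)P_i$.

By symmetrization, the expected maximal deviation over $x$ is at most twice the expected maximal absolute value of the same average with independent random signs. Condition on the sample and sort it by $x_l$. Since

$$\operatorname{sgn}(x-x_l)=I(x_l<x)+I(x_l\le x)-1,$$

the signed sum is a combination of three prefix sums. By Doob's inequality, the largest absolute prefix sum has expectation at most $2b_i\sqrt r$. Hence

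$$\mathbf E\,\mathrm{err}(k^*)\le\sum_i\frac{12b_i}{\sqrt r}=\frac{96D(B)}{\sqrt r}\le2\beta D(B).\qquad∎$$

## Appendix B. Proof of Lemma 2 for weighted tournaments

Let $w\in W_1$, $\rho=\varepsilon/96$ and $\beta=\rho^5/40$. Identify each move of $\omega^\sigma$ with its home $i$. Its mass is $r_i=|\sigma(i)-i|$, and we put $F=\sum_ir_i$. Two moves *interact* if their $\kappa$ is nonzero. In that case $|i-j|\le r_i+r_j$. Call a move $i$ *heavy* if the set

$$N_i=\{j:r_j>\rho r_i,\ |j-i|\le2r_i/\rho\}$$

has more than $\rho r_i$ elements.

Take a randomly shifted dyadic grid on the integers. Each heavy $i$ marks the cell that contains $i$ and has size in $[r_i/\rho,2r_i/\rho)$. The blocks are the maximal marked cells, restricted to $[n]$, together with the remaining single points. We count the interacting pairs whose homes lie in different blocks.

- If $r_j\le\rho r_i$, then $\rho r_i\ge1$ and $j$ lies within $\rho r_i$ of an endpoint of move $i$. There are at most $6\rho r_i$ such $j$ for each $i$, and so at most $6\rho F$ such pairs.
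- In every other interacting pair, $j\in N_i$ and $i\in N_j$. At most $\rho F$ of these pairs contain a move that is not heavy.
- If both moves are heavy and $r_j\le r_i$, then $j$ lies outside the cell marked by $i$ with probability at most $2\rho$. Move $i$ interacts with at most $2(r_i+1)\le4r_i$ moves. So these pairs contribute at most $8\rho F$ in expectation.

Fix a shift for which at most $15\rho F$ interacting pairs are separated. By Lemma 3 and (5),

$$C(\sigma)\ge-15\rho F-\beta\sum_BD(B)-n\delta.$$

Consider a marked cell of size $S$, and choose one heavy $i$ that marks it. Then $|N_i|>\rho^2S/2$, and each $j\in N_i$ has $r_j>\rho^2S/2$ and $|j-i|\le2S$. Charge $\rho^2S/2$ to each such $j$, for a total of at least $\rho^4S^2/4$.

A fixed $j$ is charged by at most five cells of each size, and only by sizes with $\rho^2S/2<r_j$. Its total charge is therefore at most $10r_j$. Single points have $D(B)=0$, so

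$$\sum_BD(B)\le\sum_{\text{marked cells}}S^2\le40F/\rho^4.$$

Thus $C(\sigma)\ge-16\rho F-n\delta$. By Lemma 4, $16\rho F\le\varepsilon K_w(\mathrm{id},\sigma)$. ∎
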